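# Attention Runs Reverse Diffusion Only for Gaussian Priors: A Rigidity View via Complex Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped Gaussian self-attention on noisy tokens is expected to run reverse diffusion as the inverse temperature $\beta$ grows. This has been proved only for Gaussian priors. We show that it holds for no other prior. In every dimension and at every noise level, the mean-field attention score converges locally uniformly to the true score if and only if the prior is Gaussian, and the same is true of the token density. For every non-Gaussian prior and most large $\beta$, the attention score reaches size $\sqrt\beta$ in a bounded region within time $O(\beta^{-1/2})$, a vanishing fraction of the denoising horizon. This time scale is sharp up to a logarithm. The failure occurs with infinite context and exact data. It comes from softmax normalization, which turns complex zeros of the noisy density into poles. Whether the flow can still converge weakly after this breakdown remains open.

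## 1 Introduction

Several accounts of depth in transformers rest on one formal limit. A sharply peaked attention head estimates the score of the token distribution, so a stack of such heads should solve the backward heat equation [3, 9, 10]. Smart, Ganguly, Metya, Morozov and Sengupta [12] turn this limit into a statistical procedure. In Stage 1, self-attention with a fixed bandwidth acts on tokens corrupted by noise of variance $\sigma^2$ and stops at time $\sigma^2/2$, when reverse diffusion would reach the clean prior. In Stage 2, the resulting particles are used to compute posterior means.

They justify Stage 1 for Gaussian priors and leave general priors open. The Gaussian case reduces to an ODE for the covariance, so it does not test whether attention can deconvolve nonparametrically. Ill-posedness of the backward heat equation does not answer that question either. The data are exactly a Gaussian convolution, so a smooth backward solution exists up to the stopping time.

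We determine when the reverse-diffusion limit holds locally uniformly. Our contributions are:

1. **A characterization.** The attention score and the token density converge to their reverse-diffusion counterparts if and only if the prior is Gaussian (Theorem 4.2). We assume only a finite first moment, with no genericity or regularity condition.

2. **Early blow-up.** For any other prior, the attention score becomes of order $\sqrt\beta$ within a fraction $O(\beta^{-1/2})$ of the prescribed depth (Theorem 4.1). It is accurate until then, up to a logarithmic factor in time (Proposition 4.3).

3. **A mechanism.** Complex zeros make the expansion of the flow in depth diverge. We prove that a flow with moderate attention scores is, up to exponentially small errors, too analytic in depth to have such an expansion.

## 2 Problem formulation and background

Let $\gamma_s$ be the density of $\mathcal N(0,sI_d)$. Let $P_0$ be a probability measure on $\mathbb R^d$ with finite first moment, and put $\tau=\sigma^2>0$. We call $P_0$ Gaussian if $P_0=\mathcal N(a,\Sigma)$ with $\Sigma\succeq0$, so point masses are included.

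**Reverse diffusion.** The noisy law is $f_0=\gamma_\tau*P_0$. The target evolution is
$$g_t=\gamma_{\tau-2t}*P_0,\qquad \partial_tg_t=-\Delta g_t=-\nabla\cdot(g_t\nabla\log g_t),\qquad t<\tau/2 .$$

**Attention flow.** With infinite context and continuous depth, Stage 1 is
$$\partial_tf^\beta_t+\nabla\cdot(f_t^\beta v^\beta_t)=0,\qquad v_t^\beta=\nabla\log\rho^\beta_t,\qquad \rho_t^\beta=\gamma_{1/\beta}*f^\beta_t,\qquad f^\beta_0=f_0 .\tag{1}$$
We call $v^\beta$ the *attention score*. The output of the head at query $x$ is $x+\beta^{-1}v_t^\beta(x)$.

The mean-field dynamics have a unique global solution for every initial law with finite first moment [6, Theorem 3.4]. The field $v_t^\beta$ is smooth in $x$ and satisfies $|v^\beta_t(x)|\le\beta\int|y-x|f_t^\beta(dy)$. It therefore generates diffeomorphisms $\mathcal X_t$ of $\mathbb R^d$ that carry $f_0$ to $f_t^\beta$.

## 3 Softmax normalization as the source of instability

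This section is informal and is not used in the proofs.

The flux in (1) is $(f/\rho)\nabla\rho$. Without the factor $f/\rho$ the equation would be linear, with solution
$$\hat f_t(\xi)=\exp\!\big(t|\xi|^2e^{-|\xi|^2/2\beta}\big)\hat f_0(\xi).$$
Since $|\hat f_0(\xi)|\le e^{-\tau|\xi|^2/2}$, this converges uniformly to $g_t$ for every prior and every $t<\tau/2$. Any failure must therefore come from the factor $f/\rho$, although it equals $1+O(1/\beta)$ initially.

The function $f_0$ is entire, and it has complex zeros unless it is Gaussian. Division by $\rho$ turns a zero at distance $y$ from $\mathbb R^d$ into a pole. A pole has Fourier tail $e^{-y|\xi|}$, which is far heavier than the tail of the data. Frequencies of order $\sqrt\beta$ thus acquire amplitude $e^{-O(\sqrt\beta)}$. They grow at a rate of order $\beta$ and should become visible at a time of order $\beta^{-1/2}$.

A proof must exclude cancellations, both when these modes are created and while they grow, and it must allow an arbitrary zero set in $\mathbb C^d$.

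## 4 Gaussian rigidity of Stage 1

**Theorem 4.1 (Blow-up of the attention score).** *Let $P_0$ be non-Gaussian, $\sigma>0$ and $\kappa\in(0,1)$. There are $R,\eta>0$ such that, for all sufficiently large $\beta_1$,*
$$\sup\big\{|v_t^\beta(x)|:\ |x|\le R,\ 0\le t\le R\beta^{-1/2}\big\}\ \ge\ \eta\sqrt\beta\tag{2}$$
*for every $\beta\in[\beta_1,2\beta_1]$ outside a set of Lebesgue measure at most $\kappa\beta_1$.*

The true score $\nabla\log g_t$ stays bounded on this region.

**Theorem 4.2 (Rigidity).** *Fix $t_0\in(0,\sigma^2/2)$. The following are equivalent, with limits taken as $\beta\to\infty$, locally uniformly on $[0,t_0]\times\mathbb R^d$.*

1. *$P_0$ is Gaussian.*
2. *$v^\beta\to\nabla\log g$.*
3. *$f^\beta\to g$.*
4. *$\rho^\beta\to g$.*
5. *$\beta^{-1/2}v^\beta\to0$.*

*Proof.* For a Gaussian prior, $f_t^\beta$ is Gaussian with constant mean, and its covariance solves $\dot\Gamma=-2\Gamma(\Gamma+\beta^{-1}I)^{-1}$ [12, Section 5]. Hence $\Gamma_t=\Gamma_0-2tI+O(1/\beta)$ on $[0,t_0]$, which gives 2 and 3. The implications 2⇒5 and 3⇒4 are immediate.

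Assume 4. Then, locally, balls of radius $\beta^{-1/2}$ have $f_t^\beta$-mass $O(\beta^{-d/2})$, so $\nabla^2\rho^\beta=O(\beta)$. Interpolating with $\rho^\beta-g=o(1)$ gives $\nabla(\rho^\beta-g)=o(\sqrt\beta)$. Since $g>0$, statement 5 follows. Finally, 5⇒1 is Theorem 4.1. ∎

**Proposition 4.3 (Accuracy before breakdown).** *For every prior and every $R$ there is $c>0$ such that $v_t^\beta(x)-\nabla\log g_t(x)\to0$ uniformly for $|x|\le R$ and $0\le t\le c/(\sqrt\beta\log\beta)$.*

These results cover the Gaussian mixtures in the experiments of [12]. They also show that the conclusion of the conditional expansion in [12, Lemma F.3], namely $f^\beta=g+O(1/\beta)$ in a high Sobolev norm, holds for no non-Gaussian prior. A very long context does not help, because at fixed $\beta$ the empirical attention score converges locally uniformly to $v^\beta$ [6, Corollary 4.6].

The proof of Theorem 4.1 has four parts.

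- Appendix A expands (1) formally in $t$ and $1/\beta$. For a non-Gaussian prior, the coefficient of $t^n/\beta$ has size at least $(cn)^n$ somewhere in the real unit ball.
- Appendix B shows that truncating at order comparable to $\sqrt\beta$ gives an approximate solution with exponentially small residual.
- Appendix C shows that, if (2) fails, the true flow stays exponentially close to this approximation. The tool is a Carleman estimate iterated from the macroscopic scale down to the bandwidth.
- Appendix D continues the flow to complex time and contradicts the growth of the coefficients.

## 5 Related work

**Attention and empirical Bayes.** Smart et al. [12] introduced the problem and proved recovery for Gaussian priors. Ganguly and Sengupta [6] obtained rates for Gaussian priors when $\beta\le c\log N$, where $N$ is the context length. They also proved that the particles freeze when $\beta$ is a sufficiently large power of $N$. That is a finite-sample obstruction, whereas ours concerns the population flow.

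**Dynamics of attention layers.** Heat equations as limits of attention appear in [10]. On the sphere, Bruno, Pasqualotto and Agazzi [3] show that smooth positive backward heat solutions, including mixtures of heat kernels, satisfy the attention equation up to a vanishing residual. Theorem 4.2 shows that in $\mathbb R^d$ this kind of consistency yields locally uniform convergence only for a single Gaussian. The same authors [2] use Grenier's method [7] to prove that sampling fluctuations destabilize the uniform law at fixed $\beta$. Here the data are not perturbed, and the equation creates its own unstable modes.

**Mean shift.** Equation (1) is continuous-time blurring mean shift, whose Gaussian solutions go back to [4]. Wang and Wu [13] discuss the instability of its formal anti-diffusive limit. They study the limit equation rather than convergence to it.

**Complex singularities.** The divergence of heat series with meromorphic data is due to Kowalevski [8]. The idea that complex zeros let a small regularization disrupt a smooth solution of an ill-posed problem appears in the asymptotic work of Siegel and Tanveer [11] on Hele-Shaw flow. Appendix C builds on the classical convexity methods of Carleman and of Agmon and Nirenberg [1].

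## 6 Discussion

A single attention step estimates the score of a fixed smooth density with error $O(1/\beta)$. In a looped network, each head instead sees the density produced by its predecessors. Our results show that this feedback destroys the estimate for every non-Gaussian prior. Good empirical performance at moderate $\beta$ therefore cannot be explained by locally uniform convergence to reverse diffusion.

**Outlook.** The linear equation in Section 3 converges for all priors. This suggests studying architectures that avoid repeatedly dividing by their own smoothed density.

### Limitations

**Theoretical considerations.** The class $\mathcal A_\tau$ of [12] is defined by Wasserstein convergence at the final time, and we do not determine it. We prove breakdown on the scale of the bandwidth somewhere in a bounded region. We do not prove that a positive fraction of the mass is affected, or that the risk of Stage 2 stays above the Bayes risk. We expect the exceptional set of $\beta$ to be an artifact of the proof.

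**Architectural scope.** We treat one head with tied identity weights and continuous depth. The constants are not explicit, so the results make no prediction at a specific value of $\beta$.

---

**Conventions for the appendices.** Constants $C,c>0$ are independent of $\beta$, and $C_d,c_d$ depend only on $d$. We write $B_R$ for the closed real ball. The dot product on $\mathbb C^d$ is bilinear. We use two classical facts.

- *Two-constants theorem.* Let $\Omega'\subset\mathbb C^d$ be open and connected, let $E\subset\Omega'$ be a real ball, and let $E'\subset\Omega'$ be compact. There is $\omega\in(0,1)$ such that $\sup_{E'}|F|\le(\sup_E|F|)^\omega(\sup_{\Omega'}|F|)^{1-\omega}$ for all bounded holomorphic $F$.
- *Markov and Remez inequalities.* Let $p$ be a real polynomial of degree at most $n$, and put $\|p\|=\max_{[0,1]}|p|$. Its coefficients have modulus at most $6^n\|p\|$. For measurable $E\subset[0,1]$, one has $\|p\|\le(4/|E|)^n\sup_E|p|$.

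## A The expansion in depth

Put $\varepsilon=1/\beta$ and replace convolution with $\gamma_\varepsilon$ by the formal operator $e^{\varepsilon\Delta/2}$. Recursively in powers of $t$, equation (1) determines unique formal series
$$f=\sum_{j,n\ge0}f_{jn}(x)\varepsilon^jt^n,\qquad \rho=e^{\varepsilon\Delta/2}f=\sum_{j,n\ge0}\rho_{jn}(x)\varepsilon^jt^n .$$
Each coefficient is a polynomial in $1/f_0$ and the derivatives of $f_0$. It is therefore holomorphic on the connected set $\Omega=\{z\in\mathbb C^d:f_0(z)\ne0\}$, which contains $\mathbb R^d$.

**Lemma A.1 (Upper bound).** *On each compact subset of $\Omega$, for $j+n\ge1$,*
$$|f_{jn}|+|\rho_{jn}|\le C^{j+n}(j+n)^{2j+n}.$$

*Proof.* We use a Cauchy–Kowalevski majorant with shrinking radius. Expand also in $x-x_0$, and normalize $f_0(x_0)=1$ by homogeneity. Choose $r_0$, uniformly on the compact set, so that $\sum_{\alpha\ne0}|\partial^\alpha f_0(x_0)|r_0^{|\alpha|}/\alpha!\le1/5$.

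Fix $N\ge2$ and $\varepsilon_0=(r_0/2N)^2$. For a formal series $a$, and for $M\le N$, $r\in[r_0/2,r_0]$ and $s\ge0$, define
$$\|a\|_M=\sum_{|\alpha|+2j+2n\le M}|a_{\alpha jn}|\,r^{|\alpha|}\varepsilon_0^js^n .$$
These seminorms are submultiplicative, and
$$\sum_i\|\partial_ia\|_{M-1}=\partial_r\|a\|_M\le\frac Nr\|a\|_M,\qquad\|\partial_ta\|_{M-2}=\partial_s\|a\|_M .$$
Thus $\|\varepsilon\Delta a\|_M\le\|a\|_M$ and $\|e^{\varepsilon\Delta/2}a\|_M\le2\|a\|_M$.

Let $y(r,s)=\|f-1\|_N$. While $y\le1/4$ we have $\|1/\rho\|_N\le2$, so the equation gives
$$\partial_sy\le\frac Nr\sum_i\|f\,\partial_i\rho/\rho\|_{N-1}\le\frac{10N}{r_0}\partial_ry .$$
Hence $y(r_0-10Ns/r_0,s)\le1/5$ for $s\le r_0^2/20N$. Take $N=2(j+n)$ and the largest such $s$. ∎

**Lemma A.2 (Lower bound).** *If $P_0$ is non-Gaussian, there is $c>0$ such that $\max_{B_1}|\rho_{1n}|\ge(cn)^n$ for all large $n$.*

*Proof.* The series $\sum_nf_{0n}t^n$ is the convergent Taylor series of $g_t$. Since $\rho_{1n}=f_{1n}+\frac12\Delta f_{0n}$, it suffices to treat $h_n:=f_{1n}$. The series $h=\sum h_nt^n$ satisfies
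$$\partial_th+\Delta h=-\tfrac12Q,\qquad h_0=0,\qquad Q=\nabla\cdot\big(g\nabla(\Delta g/g)\big)=\sum_iQ_it^i .\tag{3}$$
Therefore
$$n!\,h_n=-\tfrac12\sum_{i<n}i!\,(-\Delta)^{n-1-i}Q_i .\tag{4}$$

*Step 1: choice of a zero.* We have $|f_0(z)|\le Ce^{|\operatorname{Im}z|^2/2\tau}$. If $f_0$ had no zeros, the Borel–Carathéodory inequality would make $\log f_0$ a quadratic polynomial. Then $f_0$ would be Gaussian, and dividing characteristic functions would show that $P_0$ is Gaussian. So zeros exist.

Let $z_0$ minimize $|\operatorname{Im}z|+\frac12(1+|\operatorname{Re}z|^2)^{1/2}$ among the zeros. Since $\operatorname{Im}z_0\neq0$, this function is differentiable at $z_0$. Its differential is $z\mapsto\operatorname{Im}(\nu\cdot z)$, where $|\operatorname{Re}\nu|=1$ and $|\operatorname{Im}\nu|<1/2$. In particular $\nu\cdot\nu\ne0$.

Let $p(z)=\lim_{r\downarrow0}r^{-m}f_0(z_0+rz)$ be the first nonzero homogeneous Taylor term. By minimality and Hurwitz's theorem, $p\neq0$ on $\{\operatorname{Im}(\nu\cdot z)<0\}$. By homogeneity, $p\neq0$ wherever $\nu\cdot z\ne0$. Hence $p$ is a multiple of $(\nu\cdot z)^m$.

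Formula (4) is invariant under translations and complex orthogonal maps. In Steps 2 and 3 we may therefore take $z_0=0$ and $p=c_0z_1^m$, with $c_0\ne0$.

*Step 2: the case $m=1$.* Near the origin write $g=e\ell$, where $e$ is holomorphic and nonzero and $\ell=z_1-Z(z_2,\dots,z_d,t)$. At the origin, $\nabla\ell\cdot\nabla\ell=1$.

The derivative $\partial_tZ$ is not identically zero. Otherwise $g_t(z_0)=0$ for all $t<\tau/2$ by analyticity, whereas $(2\pi s)^{d/2}(\gamma_s*P_0)(z_0)\to1$ as $s\to\infty$. Write $\partial_tZ=t^kb$ with $b|_{t=0}\not\equiv0$. Choose a nearby zero $z_*$ of $f_0$ at which $b$ and $\nabla\ell\cdot\nabla\ell$ are nonzero.

Since $\Delta g/g=-\partial_tg/g$, up to a holomorphic function we have
$$Q=t^kq/\ell^2,\qquad q=eb\,\nabla\ell\cdot\nabla\ell-\ell\,\nabla\cdot(eb\nabla\ell),\qquad q(z_*,0)\ne0 .$$
Thus $Q_i$ has no pole for $i<k$, and a pole of order at most $i-k+2$ for $i\ge k$. For $i\ge k$, the $i$-th term of (4) has a pole of order at most $2n-i-k$. Only $i=k$ contributes at order $2n-2k$. On the line $z_*+\zeta e_1$, the coefficient of $\zeta^{-(2n-2k)}$ in $h_n$ has modulus
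$$\frac{k!\,(2n-2k-1)!}{2\,n!}\,|q|\,|\nabla\ell\cdot\nabla\ell|^{n-1-k}\ \ge\ (cn)^n .$$

*Step 3: the case $m\ge2$.* By (4), $h_n$ is homogeneous of degree one in $f_0$, and each of its terms carries $2n+2$ derivatives. Rescaling shows that the coefficient of $\zeta^{m-2-2n}$ in $h_n(\zeta e_1)$ is $c_0a_n$, where $\sum a_nz^{m-2-2n}t^n$ solves (3) for $d=1$ and $f_0=z^m$.

In this model $g=(2t)^{m/2}H_m(z/\sqrt{2t})$, where $H_m$ is the probabilists' Hermite polynomial. Let $x_j$ be its roots and put $S_l=\sum_jH_m''(x_j)x_j^l$. Partial fractions in $Q=g''''-(g''g'/g)'$ give
$$Q=\text{polynomial}+\sum_{l\ge0}(l+1)(2t)^{(m+l)/2-1}S_l\,z^{-l-2}.$$
With $l=2n-m$, equation (3) gives $a_n=0$ when $l=-1$, and
$$na_n+l(l+1)a_{n-1}=-2^{n-2}(l+1)S_l\qquad(l\ge0).$$
Set $a_n=(-1)^n\frac{(l+1)!}{n!}b_n$. Then $b_n-b_{n-1}=\frac12(-2)^{n-1}\frac{(n-1)!}{l!}S_l$, where $b_{n-1}$ is read as zero for $l\in\{0,1\}$. Summing,
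$$b_n\longrightarrow\frac12\sum_jH_m''(x_j)\,D^{(m-1)}(x_j),\tag{5}$$
where
$$D(x)=\sum_{n\ge1}\frac{(-2)^{n-1}(n-1)!}{(2n-1)!}x^{2n-1}=\int_0^\infty e^{-r^2/2}\sin(rx)\,dr .$$

We show that the limit (5) is nonzero. Put
$$Y=y_1+iy_2=\frac{d^{m-1}}{dx^{m-1}}\int_0^\infty e^{-r^2/2+irx}dr .$$
Then $y_1$ is a nonzero multiple of $H_{m-1}e^{-x^2/2}$, and $y_2=D^{(m-1)}$. Both solve $y''+xy'+my=0$. They have opposite parity, so their Wronskian has a constant nonzero sign.

In the double integral for $|Y|^2$, substitute $u=r-r'$ and $s=rr'$. This gives a Nicholson-type formula (compare [5]):
$$|Y(x)|^2=\int_{\mathbb R}e^{ixu}\,e^{-u^2/2}\int_0^\infty\frac{s^{m-1}e^{-s}}{\sqrt{4s+u^2}}\,ds\,du .$$
The function $(4s+u^2)^{-1/2}$ is a positive mixture of centered Gaussians in $u$. Hence $|Y|^2$ is such a mixture in $x$, and $x(|Y|^2)'<0$ for $x\neq0$.

At a root $x_j\ne0$ we have $y_1'=0$. There $x_jy_2y_2'<0$, and $y_1y_2'$ has the sign of the Wronskian. So $x_jy_1y_2$ has the same nonzero sign at all nonzero roots. Since $H_m''(x_j)=mx_jH_{m-1}(x_j)$, the corresponding terms of (5) have one sign, and a root at zero contributes nothing. Nonzero roots exist because $m\ge2$. Therefore $|a_n|\ge(cn)^n$ for large $n$.

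*Step 4: return to real points.* In both cases, Cauchy's formula gives a fixed circle $E'\subset\Omega$ with $\max_{E'}|h_n|\ge(cn)^n$. In the original coordinates, choose a connected open $\Omega'\Subset\Omega$ containing $E'$ and $B_1$. Lemma A.1 gives $|h_n|\le(Cn)^n$ on $\Omega'$. The two-constants theorem finishes the proof. ∎

## B Particle dynamics at the scale of the bandwidth

Put $L=\sqrt\beta$ and $X_t(a)=L\mathcal X_{t/L^2}(a/L)$. From now on $L$ is sufficiently large in terms of all fixed parameters. Let $\mathsf m_t$ be the image of $f_0(a/L)\,da$ under $X_t$. It has total mass $L^d$. With $\varrho_t=\gamma_1*\mathsf m_t$,
$$\partial_tX_t=\nabla\log\varrho_t(X_t)=L^{-1}v^\beta_{t/L^2}(X_t/L).$$
Call the flow *$(R,\eta)$-quiet* if $|v_t^\beta(x)|\le\eta L$ for $|x|\le R$ and $0\le t\le R/L$.

For a real or complex map $Y$, write $Y_z=Y(a+z)-Y(a)$. Define the localized velocity and density
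$$\mathcal F[Y](a)=\frac{\int_{B_L}Y_z\,\gamma_1(Y_z)f_0(\frac{a+z}L)\,dz}{\int_{B_L}\gamma_1(Y_z)f_0(\frac{a+z}L)\,dz},\qquad\mathcal R[Y](a)=\int_{B_L}\gamma_1\big(Y(a+z)-a\big)f_0(\tfrac{a+z}L)\,dz .$$
For a vector field $w$ put
$$w^*(a)=\sup_{|z|\le L}e^{-|z|}|w(a+z)|,\qquad\langle w\rangle=|w|+\gamma_4*|w|,\qquad\mathcal Hw=-\nabla^2\gamma_1*w .$$
The operator $\mathcal H$ has the positive semidefinite symbol $\xi\xi^\top e^{-|\xi|^2/2}$.

Fix a small $c_1=c_1(d)\le1/8$. Suppose $|a|=O(L)$, $DY=I+O(1/L)$ on $a+B_L$, and $|w|,|w'|\le c_1$. The increments of $Y+w$ are $z+O(|z|/L)+O(c_1)$, and $f_0(\frac{a+z}L)/f_0(\frac aL)=e^{O(|z|/L)}$. The denominator of $\mathcal F[Y+w]$ therefore has modulus at least $f_0(a/L)/2$. Taylor's formula under the integrals gives, at $a$,
$$|\mathcal F[Y+w]|\le C_d,\qquad|\mathcal F[Y+w]-\mathcal F[Y+w']|\le C_d(w-w')^*,\tag{6}$$
$$|\mathcal F[Y+w]-\mathcal F[Y]-\mathcal Hw|\le C(L^{-1}+w^*)\langle w\rangle.\tag{7}$$
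Here the leading linear term is $\int(I-zz^\top)\gamma_1(z)(w(a+z)-w(a))\,dz=\mathcal Hw(a)$.

Let $f^N$ and $\rho^N$ be the formal series truncated to $j+n\le N$ and evaluated at $\varepsilon=L^{-2}$.

**Lemma B.1 (Approximate flow).** *For each $R$ there is $C_R\ge1$ with the following property. Fix $S>0$ and $\vartheta\in(0,1/2]$, and suppose $C_R(N^2/L^2+NS/L)\le\vartheta$. There is a map $\bar X_t(a)$, defined for $a\in B_{(R+1)L}$ and holomorphic for $|t|\le SL$, with*
$$\bar X_0(a)=a,\qquad|\partial_t\bar X|+|D\bar X-I|=O(1/L).$$
*For $a\in B_{RL}$ and real $t\in[0,SL]$,*
$$|\partial_t\bar X-\mathcal F[\bar X]|+|\mathcal R[\bar X_t](a)-\rho^N(a/L,t/L^2)|\le E_N:=L^C\vartheta^N .$$

*Proof.* Work in the original variables, on a fixed complex neighborhood of $B_{R+3}$ with compact closure in $\Omega$. By Lemma A.1, the terms with $1\le j+n\le N$ are bounded by $(CN^2|\varepsilon|)^j(CN|t|)^n$. So for complex $N^2|\varepsilon|+N|t|\le1/C_R$, the functions $f^N$ and $\rho^N$ are bounded above and away from zero. The residual
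$$\partial_tf^N+\nabla\cdot(f^N\nabla\rho^N/\rho^N)$$
is $O(N)$ there and vanishes to order $N$ at $(\varepsilon,t)=0$. By the Schwarz lemma it is $O(N\vartheta^N)$ for $\varepsilon=L^{-2}$ and $|t|\le S/L$.

Let $\chi$ be a smooth cutoff, supported in $B_{R+3}$ and equal to one on $B_{R+2}$. Let $\phi$ be holomorphic and bounded by one on our neighborhood. At $x\in B_{R+1}$, the Taylor remainder of $\chi\phi$ after degree $2p+1$ is at most $(C|y|)^{2p+2}$ for every real increment $y$. Taking Gaussian moments,
$$\gamma_\varepsilon*(\chi\phi)=\sum_{i\le p}\frac{(\varepsilon\Delta/2)^i\phi}{i!}+O\big((C(p+1)\varepsilon)^{p+1}\big),$$
and likewise for the gradient. Apply this to each $f_{jn}$ with $p=N-j-n$. It gives $\gamma_\varepsilon*(\chi f^N)=\rho^N+O(N^2\vartheta^N)$ in $C^1(B_{R+1})$.

Let $\bar X$ be the rescaled flow of the bounded holomorphic field $\nabla\rho^N/\rho^N$. The first bounds follow because this flow runs for time $O(1/L)$. For real times, integrating the residual along characteristics shows that it transports $f_0$ to $f^N+O(N\vartheta^N)$. Restricting the Gaussian integrals to $B_L$ costs $O(e^{-cL^2})$, which is negligible since $N\le L$. ∎

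Let $u$ be the nearest-point projection of $X-\bar X$ onto $B_{c_1}$. Set $u=0$ for $|a|>(R+1)L$ and for $t<0$.

**Lemma B.2 (Locality of quiet flows).** *In the setting of Lemma B.1, suppose the flow is $(R',\eta)$-quiet, with $R'\ge\max(R+2,S)$ and $\eta\le\min(1,1/S)$. Fix $a\in B_{RL}$ and $t\in[0,SL]$. Let $r$ be the distance from $a$ to $\{|u|=c_1\}$, capped at $L$. Then*
$$|\partial_tX-\mathcal F[\bar X+u]|(a)\le C_de^{-c_dr^2}.\tag{8}$$
*Consequently, on $B_{RL}$ and for almost every $t\le SL$, we have $|\partial_tu|\le2\eta$ and*
$$|\partial_tu|\le C_du^*+2E_N,\qquad|\partial_tu-\mathcal Hu|\le C\big(L^{-1}\langle u\rangle+(u^*)^2\big)+2E_N ,\tag{9}$$
*with constants independent of $\eta$.*

*Proof.* The point $x=X_t(a)$ moves at speed at most $\eta$ and stays in $B_{(R+1)L}$. This and (6) prove (8) for $r\le1$.

If $r>1$, then $|X_t(b)-x|\ge r/2$ on the sphere $|b-a|=r$. As $X_t$ is a homeomorphism, the image of $a+B_r$ contains the open ball of radius $r/2$ about $x$. All other labels therefore lie at distance at least $r/2$ from $x$.

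Quietness gives
$$\mathsf m_t(y+B_1)\le C_d\varrho_t(y)\le C_d\varrho_t(x)e^{|y-x|}\qquad(|y-x|\le L).$$
The total mass is $L^d$, and the labels in $a+B_1$ give $\varrho_t(x)\ge c$. Hence labels outside $a+B_r$ contribute at most $C_d\varrho_t(x)e^{-c_dr^2}$ to $\varrho_t(x)$ and to $\nabla\varrho_t(x)$. Deleting them changes the velocity by $O(e^{-c_dr^2})$. The same holds for $\mathcal F[\bar X+u]$, and after deletion the two expressions agree. This proves (8).

If $r<L$, then $u^*(a)\ge c_1e^{-r}$, so the right side of (8) is at most $C_d(u^*)^2$. Where $|u|<c_1$, (9) now follows from (6)–(8). Where $|u|=c_1$, it holds because both left sides are bounded. ∎

**Lemma B.3 (Finite speed).** *Let $|w|\le1$ on $B_{(R+1)L}\times I$, where $I$ is an interval. Suppose that, on $B_{RL}$, $w$ vanishes at an endpoint of $I$ and $|\partial_tw|\le C_dw^*+E$. Then*
$$|w(a,t)|\le e^{(C_d+1)|I|}\big(E+e^{|a|-RL}\big).$$

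*Proof.* Let $\psi(t)$ be the maximum of $1$ and $\sup_a|w|/(E+e^{|a|-RL})$. The ratio is at most one outside $B_{RL}$, and $w^*(a)\le\psi\,(E+e^{|a|-RL})$. Integrating from the endpoint gives $\psi\le1+(C_d+1)\int\psi$. Apply Gronwall's inequality. ∎

## C Quiet flows stay exponentially close to the expansion

**Lemma C.1 (Carleman estimate).** *There is $C_0=C_0(d)\ge1$ with the following property. Let $\Phi=\varphi(t)+\chi(a)$ and $\alpha\in(0,1]$. Suppose*
$$|\nabla\chi|\le\tfrac12,\qquad\operatorname{Lip}(\nabla\chi)\le\alpha,\qquad\varphi''=C_0\alpha,\qquad\varphi'\le-\theta/2<0\ \text{ on an interval } I.$$
*If $U$ is bounded, Lipschitz in $t$ and compactly supported in $\mathbb R^d\times I$, then*
$$\|e^\Phi U\|_2\le C_d\,\theta^{-1}\alpha^{-1/2}\,\|e^\Phi(\partial_t-\mathcal H)U\|_2 .$$

*Proof.* Put $F=(\partial_t-\mathcal H)U$, $w=\gamma_{1/2}*\nabla\cdot U$ and $J=-\Delta\gamma_1$. Then
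$$\partial_tw-J*w=\gamma_{1/2}*\nabla\cdot F,\qquad\partial_tU=F-\nabla\gamma_{1/2}*w .$$
Let $T$ have kernel $J(x-y)e^{\chi(x)-\chi(y)}$. The kernels of $T^*T$ and $TT^*$ are
$$\int J(x-y)J(y-z)\,e^{\pm(2\chi(y)-\chi(x)-\chi(z))}\,dy .$$
Substitute $y\mapsto x+z-y$ in the second integral. The two exponents are then each at most $|x-y|+|y-z|$, and they differ by at most $2\alpha|x-y||y-z|$. Schur's test gives $\|T^*T-TT^*\|\le C_0\alpha$, which defines $C_0$.

Let $W=e^\Phi w$ and $P=\partial_t-\varphi'-T$. Since $T$ commutes with $\partial_t-\varphi'$,
$$\|PW\|_2^2-\|P^*W\|_2^2=2C_0\alpha\|W\|_2^2+\big((T^*T-TT^*)W,W\big)\ge\alpha\|W\|_2^2 .$$
Convolutions with derivatives of Gaussians are bounded on $L^2(e^{2\chi})$. Hence $\|W\|_2$, and then $\|e^\Phi\partial_tU\|_2$, are at most $C_d\alpha^{-1/2}\|e^\Phi F\|_2$. Finally,
$$\frac\theta2\|e^\Phi U\|_2^2\le-\iint\varphi'e^{2\Phi}|U|^2=(e^\Phi\partial_tU,e^\Phi U).\qquad∎$$

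For $z_0=(a_0,t_0)$, write $\mathcal Q_r(z_0)=\{|a-a_0|\le r,\ |t-t_0|\le r\}$.

**Proposition C.2.** *There is $\mu_0=\mu_0(d)\in(0,1)$ such that, given $K,C_1,c_2>0$, there are $\theta,\eta>0$ for which the following holds for large $L$. Let $|u|\le1$ and $u=0$ for $t\le0$. Let $z_0=(a_0,t_0)$ with $t_0\le KL$. Suppose that on $\mathcal Q_{KL/\mu_0}(z_0)$ the function $u$ is Lipschitz in $t$, with*
$$|\partial_tu|\le2\eta,\qquad|\partial_tu-\mathcal Hu|\le C_1\big(L^{-1}\langle u\rangle+(u^*)^2\big)+e^{-c_2L}.$$
*Then $|u(z_0)|<e^{-\theta KL}$.*

*Proof.* We choose the constants in this order: $\mu_0$ small, then $\theta=\min(1/14,\,c_2\mu_0/7K)$, then a large $r_0$ depending on $d,\theta,C_1$, and finally $\eta$.

Call $(z,\xi,r,\mu)$ a *front* if $\mathcal Q_r(z)\subset\mathcal Q_{KL/\mu_0}(z_0)$ and
$$|u(z)|\ge e^{-\mu\theta r},\qquad|u(z')|\le e^{\mu\theta r+\theta\xi\cdot(z'-z)}\quad\text{on }\mathcal Q_r(z).$$
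If the conclusion fails, then $(z_0,e_t,KL/\mu_0,\mu_0)$ is a front, where $e_t$ is the unit time vector.

**Claim.** Suppose a front has $r\ge r_0$, $r^{-1/2}\le\mu\le\mu_0$ and $|\xi-e_t|\le1/(8\sqrt{C_0})$. Then there is a front $(z_1,\xi_1,\sqrt r,r^{-1/4})$ with $|\xi_1-\xi|\le C_d\mu$.

*Choice of weight.* Translate $z$ to the origin. Put
$$\ell=\theta\,\xi\cdot(a,t),\qquad b=160\mu,\qquad\lambda=4bC_0,\qquad q=\frac{b\theta}r(C_0t^2-|a|^2),\qquad\Phi=q-(1-\lambda)\ell .$$
For $|a|>r$, replace $|a|^2$ by $2r|a|-r^2$. For small $\mu_0$ we have $\lambda\le1/2$ and $|\Phi|\le3\theta r$ on $\mathcal Q_r$. Lemma C.1 applies on $|t|\le r$ with $\alpha=2b\theta/r\ge\theta r^{-3/2}$.

Use the front bound where $\ell\le0$, and $|u|\le1$ elsewhere. This gives $e^\Phi|u|\le e^{q-\lambda|\ell|+\mu\theta r}$ on $\mathcal Q_r$. Outside $\mathcal Q_{r/4}$ there are two cases.

- If $2C_0t^2\le|a|^2$, then $|a|\ge r/4$ and $q\le-b\theta r/32$.
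- Otherwise $|\ell|\ge\theta|t|/2$ and $|t|\ge r/(4\sqrt{2C_0})$, so $q-\lambda|\ell|\le-bC_0\theta|t|\le-b\theta r/32$.

Thus
$$e^\Phi|u|\le e^{-4\mu\theta r}\quad\text{on }\mathcal Q_r\setminus\mathcal Q_{r/4}.\tag{10}$$

*Localization.* Let $M_i=\sup_{\mathcal Q_r}e^\Phi|u|^i$ for $i=1,2$, and $M=M_2+e^{-4\mu\theta r}$. Put $U=\zeta(t)\mathbf 1_{|a|\le3r/4}\,u$. Here $\zeta$ is a cutoff supported in $(-r,r)$, equal to one for $|t|\le r/2$, with $|\zeta'|\le1$. Let $F=(\partial_t-\mathcal H)U$.

For $|a|\le3r/4$ and $|t|\le r$,
$$F=\zeta(\partial_tu-\mathcal Hu)+\zeta'u+\mathcal H(\zeta u-U).$$
At these points, (10) and Gaussian decay give $e^\Phi(\langle u-U\rangle+|\zeta'u|)\le CM$. Our choice of $\theta$ gives
$$e^\Phi(u^*)^2\le M_2+e^{3\theta r-r/2}\le M,\qquad e^\Phi e^{-c_2L}\le M .$$
For $|a|>3r/4$ we have $F=-\mathcal HU$, which is again controlled by (10) and Gaussian decay. Altogether,
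$$e^\Phi|F|\le CL^{-1}e^\Phi\langle U\rangle+CMe^{-(|a|-r)_+}.$$
The constant in Lemma C.1 is $O(r^{3/4})=o(L)$, so the first term can be absorbed. We obtain $\|e^\Phi U\|_2\le Cr^{d+1}M$.

Next, Cauchy–Schwarz gives
$$e^\Phi|U|(a,t)\le\int_{-r}^te^{-\theta(t-s)/2}\,e^\Phi(|\mathcal HU|+|F|)(a,s)\,ds\le C\big(\|e^\Phi U\|_2+L^{-1}M_1+M\big).$$
With (10), this yields $M_1\le Cr^{d+1}M$. Since $M_1\ge e^{-\mu\theta r}$ and $\mu r\ge\sqrt r$, it follows for large $r_0$ that $M_1\le\frac12r^{d+2}M_2$.

*The new front.* Choose $z_1\in\mathcal Q_r$ with $e^{\Phi(z_1)}|u(z_1)|^2\ge r^{-d-2}M_1$. By (10), $z_1\in\mathcal Q_{r/4}$. Moreover,
$$|u(z_1)|\ge r^{-d-2},\qquad|u|\le r^{d+2}e^{\Phi(z_1)-\Phi}\quad\text{on }\mathcal Q_r .$$
On $\mathcal Q_{\sqrt r}(z_1)$, the weight $\Phi$ differs from its tangent plane by $O(1)$. As $Cr^{d+2}\le e^{\theta r^{1/4}}$, the claim holds with $\xi_1=-\nabla\Phi(z_1)/\theta$.

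*Iteration.* Apply the claim until $r<r_0$. The values of $\mu$ used sum to at most $\mu_0+2r_0^{-1/2}\le2\mu_0$, so the condition on $\xi$ persists when $\mu_0$ is small. We end with a front having $\sqrt{r_0}\le r<r_0$ and $\mu=r^{-1/2}$.

At its center, $|u|\ge e^{-\theta\sqrt r}$. At the same label a time $r$ earlier, $|u|\le e^{\theta\sqrt r-\theta r/2}\le\frac12e^{-\theta\sqrt r}$. Hence $2\eta r_0\ge\frac12e^{-\sqrt{r_0}}$, which is false for small $\eta$. ∎

## D Proofs of the main results

### D.1 Proof of Theorem 4.1

Let $\delta>0$ be small. The letter $A$ denotes constants that depend on $P_0,\sigma,d$ but not on $\delta$. Set
$$n=\lfloor\delta\sqrt{\beta_1}\rfloor,\qquad K=\delta^{-3},\qquad S=4K/\mu_0,\qquad R_1=C_dK+5,\qquad R_2=R_1+K/\mu_0,$$
with $C_d$ sufficiently large. Put $R=\max(R_2+2,S)$. For $\beta\in[\beta_1,2\beta_1]$ we have $\delta L/2\le n\le\delta L$. In particular $e^{-L}\le\delta^{4n}$ for small $\delta$. Factors polynomial in $L$, and constants depending on $\delta$, are at most $2^n$ once $\beta_1$ is large.

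In Steps 1–4 we assume that the flow is $(R,\eta)$-quiet.

*Step 1: exponential closeness.* Apply Lemma B.1 with radius $R_2$, time parameter $S$, $\vartheta=1/2$ and $N=\lfloor cL\rfloor$ for a small $c$. The residual is exponentially small in $L$. By Lemma B.2 and Proposition C.2, we can fix $\eta$, independently of $\beta$, so that
$$|X-\bar X|\le e^{-cL}\quad\text{on }B_{R_1L}\times[0,KL].$$

*Step 2: continuation to complex time.* The residual $\mathcal F[\bar X]-\partial_t\bar X$ is holomorphic and bounded for $|t|\le SL$. By the two-constants theorem in the variable $t/L$, it is at most $e^{-cL}$ for $|t|\le3KL$, after decreasing $c$.

Put $t_1=KL$, and let $\mathbf 1$ be the indicator of $B_{R_1L}$. In the Banach space of bounded complex vector fields, solve the holomorphic ODE
$$\partial_tU=\mathcal HU+\mathbf 1\big(\mathcal F[\bar X+U]-\partial_t\bar X-\mathcal HU\big),\qquad U(t_1)=\mathbf 1\,(X-\bar X)(t_1).$$
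By (7), the second term has norm at most $e^{-cL}+CL^{-1}\|U\|_\infty$ as long as $\|U\|_\infty\le1/L$.

By Wiener's lemma, the spectrum of $\mathcal H$ on this space lies in $[0,2/e]$. Cauchy's formula then gives $\|e^{-s\mathcal H}\|\le C_\omega e^{\omega|s|}$ for $\operatorname{Re}s\ge0$ and every $\omega>0$. Take $\omega=c/8K$, and apply Duhamel's formula and Gronwall's inequality along rays from $t_1$. The solution extends holomorphically to the half-disc $\{\operatorname{Re}t\le t_1,\ |t-t_1|\le2t_1\}$, with $\|U\|_\infty\le e^{-cL/2}$. This half-disc contains the disc $|t|\le KL$.

For real $t\in[0,t_1]$, let $w=X-\bar X-U$. By (6), and by (8) with $r=L$, we have $|\partial_tw|\le C_dw^*+e^{-cL^2}$ on $B_{(R_1-1)L}$. Lemma B.3, applied backward from $t_1$, gives $|w|\le e^{-L}$ on $B_{2L}$ by the choice of $R_1$.

Fix $x\in B_1$ and put $\Psi(t)=\mathcal R[\bar X_t+U_t](Lx)$. Since $\bar X_t(a)-a=O(1)$, the function $\Psi$ is holomorphic on $|t|\le KL$ and bounded there independently of $L$. Moreover,
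$$\mathcal R[X_t](Lx)=\Psi(t)+O(e^{-L})\qquad(0\le t\le KL).\tag{11}$$

*Step 3: a sharper approximation at short times.* Apply Lemma B.1 again, with radius $4$, time parameter $\delta$, $N=2n$ and $\vartheta=A\delta^2$. Call the resulting map $\bar X'$. The first inequality in (9) and Lemma B.3 give, on $B_{2L}\times[0,n]$,
$$\min(c_1,|X-\bar X'|)\le e^{C_dn}\big(2L^C\vartheta^{2n}+e^{-2L}\big)\le(A\delta^4)^n .$$
The right side is below $c_1$, so the minimum can be dropped. Hence
$$|\mathcal R[X_t](Lx)-\rho^{2n}(x,t/L^2)|\le(A\delta^4)^n\qquad(0\le t\le n).\tag{12}$$

*Step 4: extracting a coefficient.* Let $p$ be the Taylor polynomial of $\Psi$ at zero of degree $n-1$. On $[0,n]$, Cauchy's estimates give $|\Psi-p|\le C(n/KL)^n\le C\delta^{4n}$. By (11) and (12), the polynomial $\rho^{2n}(x,t/L^2)-p(t)$ is bounded by $(A\delta^4)^n$ on $[0,n]$. Its degree is at most $2n$, and its coefficient of $t^n$ is $L^{-2n}P_x(1/\beta)$, where
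$$P_x(\varepsilon)=\sum_{j\le n}\rho_{jn}(x)\varepsilon^j .$$
The Markov coefficient bound and $L\le2n/\delta$ give
$$|P_x(1/\beta)|\le(A\delta^4L^2/n)^n\le(A\delta^2n)^n .\tag{13}$$

*Step 5: varying the temperature.* By Lemma A.2, choose $x\in B_1$ with $|\rho_{1n}(x)|\ge(c_*n)^n$, where $c_*$ is independent of $\delta$. This choice is the same for all $\beta\in[\beta_1,2\beta_1]$. Let $\mathcal E$ be the closed set of such $\beta$ for which (13) holds. It contains every $\beta$ for which (2) fails.

Suppose $|\mathcal E|>\kappa\beta_1$. Its image under $s=\beta_1/\beta$ has measure at least $\kappa/4$ in $[0,1]$. The polynomial $P_x(s/\beta_1)$ has degree at most $n$ and linear coefficient $\rho_{1n}(x)/\beta_1$. The Remez and Markov inequalities give
$$(c_*n)^n\le\beta_1\,(96A\delta^2n/\kappa)^n .$$
Choose $\delta$ at the outset so that $96A\delta^2/\kappa\le c_*/2$. Then $2^n\le\beta_1$, which is false for large $\beta_1$. ∎

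### D.2 Proof of Proposition 4.3

Take $\bar X$ from Lemma B.1 with radius $R+3$, $S=1$, $\vartheta=1/2$ and $N=\lfloor cL\rfloor$. Without quietness, we bound distant labels by the total mass. The proof of (8) then gives the error $CL^de^{-c_dr^2}$ for $r\ge1$.

Put $\Xi=\sqrt{\log L}$ and, for a large constant $C_*$,
$$W(a,t)=c_1\exp\Big(\frac{|a|-(R+3)L+C_*\Xi^2t}{\Xi}\Big).$$
We claim that $|X-\bar X|<W$ on the shrinking ball $\{W\le c_1\}$ for $t\le L/(2C_*\Xi^2)$.

At a first point of equality, $|\partial_t(X-\bar X)|\ge C_*\Xi W$. Let $r$ be the distance from that point to the boundary of the ball, so that $W=c_1e^{-r/\Xi}$. Fix a large constant $C'$, independent of $C_*$.

- If $r\ge C'\Xi$, then $u^*\le W$, and the modified (8) together with (6) gives $|\partial_t(X-\bar X)|\le CW$.
- If $r<C'\Xi$, nearby labels inside the ball give $\varrho_t(X_t(a))\ge c$. Since the total mass is $L^d$, we have $|\partial_tX|\le C\Xi$. Also $W\ge c_1e^{-C'}$.

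Both cases are impossible for large $C_*$. Thus $|X-\bar X|\le e^{-L/2\Xi}$ on $B_{(R+2)L}$ throughout this time interval.

It follows that $\partial_tX=\partial_t\bar X+O(L^{-2})$ on $B_{(R+1)L}$, whose image under $X_t$ contains $B_{RL}$. In the original variables, $v^\beta=\nabla\log\rho^N+o(1)$ on $B_R$ for $t\le1/(2C_*L\log L)$. By Lemma A.1 and dominated convergence of the series, $\nabla\log\rho^N\to\nabla\log f_0$ uniformly there. The true score has the same limit. ∎
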